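# Propagating Confidence Intervals Through Gaussian Elimination Without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval arithmetic turns confidence intervals for the inputs of a computation into a confidence interval for its output. Si et al. (2023) use it to pass an estimated confusion matrix through Gaussian elimination, and so obtain PAC prediction sets under label shift. Their analysis, like its later refinement, requires all input intervals to be correct at once, so the intervals widen with the number of inputs. We show that this requirement can be dropped. For independent Gaussian estimates and any function that is affine in each input, intervals of 2.75 standard errors give 95% coverage of the output in every dimension. This covers determinants and, through Cramer's rule, solutions of linear systems, with no assumption on conditioning. The result follows from a dimension-free inequality for neighborhoods of real multi-affine hypersurfaces, whose shape we show is optimal up to a constant. We prove a finite-sample version for counts, and use it to build PAC prediction sets under label shift from intervals whose level does not depend on the number of classes.

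## 1 Introduction

Many quantities that matter for the reliability of a predictor are computed from a large number of estimated probabilities. Under label shift with $K$ classes, the importance weights solve a linear system with $d=K^2+K$ estimated entries (Lipton et al., 2018). Si et al. (2023) place a confidence interval around each entry and run Gaussian elimination on the intervals. They suggest that such propagation could be useful elsewhere in linear algebra.

The guarantee comes from a union bound. Each entry receives a failure probability of about $\delta/d$, so its interval extends over roughly $\sqrt{2\log(d/\delta)}$ standard errors. Interval arithmetic then allows all $d$ errors to point in the worst direction together. The procedure therefore guards against the number of inputs twice. We ask whether the second protection makes the first unnecessary.

In general it does not. The range of $y\mapsto\|y-\theta\|_2^2$ over a box contains the value at the true parameter $\theta$ only if the box contains $\theta$. A determinant, however, is *multi-affine*, meaning affine in each entry when the others are fixed. We show that this property alone removes the dependence on $d$.

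**Contributions.** Our main result bounds the probability that the range of a multi-affine function over a Gaussian confidence box misses the true value (Theorem 3.4). The bound does not depend on the dimension, degree or coefficients. We extend it to Poisson counts with arbitrary means (Theorem 3.5). We then give a PAC algorithm that adds one row to the elimination and uses neither a union bound nor rejection sampling (Theorem 3.6). Finally, we show that our Gaussian neighborhood is optimal up to a constant (Proposition 4.1), and that our intervals can save a factor of order $\log K$ in sample size over those used in prior work (Proposition 4.2).

**Example.** Take a $1000\times1000$ linear system whose entries are observed with independent Gaussian errors of known, possibly unequal, variances. For 95% confidence, the union bound needs intervals of 5.45 standard errors. With 2.75 standard errors, about six thousand input intervals miss their targets. Even so, for each fixed unknown, the probability that elimination returns an interval missing it is below 5%.

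**Related work.** Li et al. (2026) replace elimination by linear programming, which gives the tightest bounds on the weights for a given input box. Their box still comes from the union bound, whereas we shrink the box. In reliability theory, Pavlov's substitution method inserts uncorrected confidence limits into system functions with suitable convexity properties (see Gnedenko et al., 1999). We need no convexity or monotonicity.

The closest geometric result is due to Klartag (2018). For Gaussian measure on $\mathbb C^d$, a complex-analytic hypersurface through the origin has Euclidean neighborhoods at least as large as those of a complex hyperplane. The analogous statement for real multi-affine hypersurfaces is false (Proposition 4.1). We show that it becomes true once the unit cube is added to the neighborhood. Appendix A credits the sources of our proof technique.

## 2 Problem Formulation

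### 2.1 Background on Label Shift and Interval Elimination

Let $P$ and $Q$ be source and target distributions on $\mathcal X\times[K]$. We observe $m$ i.i.d. labeled examples from $P$ and, independently, $n$ i.i.d. unlabeled examples from $Q$. A score $f:\mathcal X\times[K]\to\mathbb R$ and a classifier $g$ are fixed in advance. Write
$$(\mathbf C_P)_{ij}=P[g(X)=i,\,Y=j],\qquad q^*_i=Q[g(X)=i].$$

**Assumption 2.1.** The law of $X$ given $Y$ is the same under $P$ and $Q$, and $\mathbf C_P$ is invertible.

The weights $w^*_j=Q[Y=j]/P[Y=j]$ then satisfy $w^*=\mathbf C_P^{-1}q^*$. The prediction set $C_\tau(x)=\{j:f(x,j)\ge\tau\}$ has target error
$$L(\tau)=Q[f(X,Y)<\tau]=e(\tau)^\top\mathbf C_P^{-1}q^*,\qquad e_j(\tau)=P[Y=j,\ f(X,Y)<\tau].\tag{1}$$
For $\varepsilon,\delta\in(0,1)$, a threshold $\hat\tau$ is *PAC* if $\mathbb P[L(\hat\tau)\le\varepsilon]\ge1-\delta$. The probability includes any randomness used by the algorithm.

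*Interval elimination* is Gaussian elimination with each arithmetic operation replaced by its range over the operand intervals. It aborts if it must divide by an interval containing zero. We use its standard inclusion property (Neumaier, 1990): if it does not abort, then for every system in the input box, each quantity computed by exact elimination lies in the corresponding interval.

### 2.2 Coverage of a Function by a Box

A random set $I\subseteq\mathbb R^d$ *covers $F$ at $\theta$* if $F(y)=F(\theta)$ for some $y\in I$. This is weaker than $\theta\in I$. Our goal is to construct boxes that cover each fixed multi-affine $F$ with probability at least $1-\delta$.

This suffices for linear systems. For a constant $a$, the function
$$F(\mathbf C,q,e)=\det\begin{pmatrix}\mathbf C&q\\ e^\top&a\end{pmatrix}\tag{2}$$
is multi-affine, and it equals $\det(\mathbf C)\,(a-e^\top\mathbf C^{-1}q)$ when $\mathbf C$ is invertible. Take $a$ to be the true value of $e^\top\mathbf C^{-1}q$. A box that covers $F$ then contains either a singular $\mathbf C$, which makes interval elimination abort, or a system whose output is exactly $a$.

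We write $B_2$ and $B_\infty$ for the closed unit balls of $\ell_2^d$ and $\ell_\infty^d$. The symbols $|\cdot|$ and $\operatorname{dist}$ are Euclidean. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$, and $z_\delta$ solves $2\bar\Phi(z_\delta)=\delta$. For $0\le\beta<r$, put
$$\pi(r,\beta)=\bar\Phi(r)+e^{-2\beta(r-\beta)}\,\bar\Phi(r-2\beta),$$
so that $\pi(r,0)=2\bar\Phi(r)$.

## 3 Algorithm

We view the estimation noise as arriving gradually over a time interval $[0,1]$, and let the box grow as it arrives. Noise normal to a level set of $F$ is one-dimensional. Noise in the other $d-1$ directions moves the estimate away from the level set only through its mean curvature. For multi-affine $F$, we show that a growth rate independent of $d$ compensates for this curvature.

### 3.1 Growing Boxes

Dots denote derivatives in $t$, and primes denote derivatives in a scalar space variable.

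**Definition 3.1.** Let $\psi:[0,1]\to[0,\infty)$ be continuous, nondecreasing, and smooth for $t>0$. An *interval flow with margin $\psi$* is a pair of continuous functions $l,u:[0,1]\times\mathbb R\to\mathbb R$, smooth for $t>0$ and equal at $t=0$, with the following property. For $(c,\sigma)\in\{(u,1),(l,-1)\}$, all $t>0$ and all $p\in[0,1]$,
$$\sigma\dot c>0,\qquad \sigma\dot c+(1-p^2)\left(\frac{\sigma c''}{2}-\frac{(c')^2}{u-l}\right)\ge\dot\psi\,p\,|c'|.\tag{3}$$

A flow defines boxes $B(t,y)=\prod_{i=1}^d[l(t,y_i),u(t,y_i)]$. They are points at $t=0$, increase with $t$, and have nonempty interior for $t>0$. The simplest example is $y\pm\sqrt t$, with $\psi=0$.

Condition (3) concerns a single coordinate. The next lemma converts it into a curvature bound in any dimension (see Appendix B for the proof).

**Lemma 3.2 (Curvature at a Maximizing Corner).** *Let $F$ be multi-affine and nonconstant, $t\in(0,1)$ and $y\in\mathbb R^d$. There are $c_1,\dots,c_d\in\{l,u\}$ such that the function*
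$$H(\tilde t,\tilde y)=F\big(c_1(\tilde t,\tilde y_1),\dots,c_d(\tilde t,\tilde y_d)\big)$$
*satisfies $H(t,y)=\max_{B(t,y)}F$ and, at $(t,y)$:*

1. *$\dot H>0$ and $\dot H+\frac12\Delta H\ge0$;*
2. *if $\nabla H\ne0$ and $\nu=\pm\nabla H/|\nabla H|$, then $\dot H+\frac12(\Delta H-H_{\nu\nu})\ge\dot\psi\,|\nabla H|$.*

Here $H_{\nu\nu}=\nu^\top\nabla^2H\,\nu$. A maximum principle turns this local statement into a probability bound (see Appendix C).

**Lemma 3.3 (Reduction to One Dimension).** *Suppose $\psi(t)\le\alpha+\beta t$ on $[0,1]$, with $\alpha,\beta\ge0$. Let $F$ be multi-affine and vanish at the point $B(0,y_0)$. Put*
$$\mathcal Z_t=\{y: F\text{ has a zero in }B(t,y)\}.$$
*Then for $\xi\sim N(0,I_d)$ and $r>\beta$,*
$$\mathbb P\big[\psi(1)+\operatorname{dist}(y_0+\xi,\mathcal Z_1)>r+\alpha\big]\le\pi(r,\beta).$$

### 3.2 Elementwise Intervals for Gaussian Inputs

Rescaling coordinates preserves multi-affinity. The following theorem therefore applies to independent Gaussian estimates with any known variances.

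**Theorem 3.4 (Propagation Without a Union Bound).** *Let $\hat\theta\sim N(\theta,I_d)$, and let $F:\mathbb R^d\to\mathbb R$ be multi-affine.*

*(a) For $r>0$, the set $\hat\theta+B_\infty+rB_2$ covers $F$ at $\theta$ with probability at least $1-2\bar\Phi(r)$.*

*(b) For $0<\beta<r$, the box $\hat\theta+\big(r+\frac1{2\beta}\big)B_\infty$ covers $F$ at $\theta$ with probability at least $1-\pi(r,\beta)$.*

*Proof.* Subtract a constant so that $F(\theta)=0$. Let $Z$ be the zero set of $F$, and take $y_0=\theta$.

For (a), use the endpoints $y\pm\sqrt t$ and $\psi=0$. The left side of the second inequality in (3) is $p^2/(2\sqrt t)\ge0$. Since $\mathcal Z_1=Z+B_\infty$, Lemma 3.3 with $\alpha=\beta=0$ gives the claim.

For (b), use the endpoints $y\pm\sqrt{2t}$ and $\psi(t)=\sqrt{2t}$. The second inequality in (3) reduces to $(1+p^2)/2\ge p$. We have $\psi(t)\le\frac1{2\beta}+\beta t$ and $\mathcal Z_1=Z+\sqrt2B_\infty$. The $\ell_\infty$ distance from $\hat\theta$ to $Z$ is thus at most $\psi(1)+\operatorname{dist}(\hat\theta,\mathcal Z_1)$, and Lemma 3.3 applies with $\alpha=1/(2\beta)$. ∎

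By (a), adding one standard error to each uncorrected interval always suffices. Part (b) gives better constants for boxes. With $r=2.25$ and $\beta=1$, the half-width is $2.75$ and the failure probability is at most
$$\bar\Phi(2.25)+e^{-2.5}\,\bar\Phi(0.25)<0.046.$$

For high confidence, take $\beta=r/3$, which gives half-width $z=r+3/(2r)$. Since $x\bar\Phi(x)/\phi(x)$ increases on $(0,\infty)$,
$$\pi(r,r/3)\le4\bar\Phi(r)=\big(2e^{3/2}+o(1)\big)\cdot2\bar\Phi(z)\qquad(r\to\infty).$$
As $2e^{3/2}<9$, a Bonferroni correction for nine inputs is then enough for any number of inputs.

### 3.3 Elementwise Intervals for Counts

A large confusion matrix typically has many small or zero counts, so a normal approximation is not adequate. The next theorem holds for all means (see Appendix D).

**Theorem 3.5 (Intervals for Poisson Counts).** *Let $N_i\sim\mathrm{Poisson}(\lambda_i)$ be independent, with $\lambda\in[0,\infty)^d$, and let $F$ be multi-affine.*

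*(a) Given the counts, draw independent $\Gamma_i\sim\mathrm{Gamma}(N_i+\frac12,1)$. Put $\kappa=1+z_\delta/\sqrt2$ and*
$$J(\Gamma)=\Big[(\sqrt\Gamma-\kappa)_+^2-2,\ \ (\sqrt\Gamma+\kappa)^2\Big].\tag{4}$$
*Then $\prod_iJ(\Gamma_i)$ covers $F$ at $\lambda$ with probability at least $1-\delta$.*

*(b) Let $0<\beta<r$, $z=r+\frac1{2\beta}$ and $b>0$. The box with sides*
$$N_i\pm\Big(z\sqrt{N_i+1}+zb+1+b^2/4\Big)$$
*covers $F$ at $\lambda$ with probability at least $1-\pi(r,\beta)-2d\,\bar\Phi(b)$.*

The intervals in (a) do not involve $d$. Their expected length is at most $4\kappa\sqrt{\lambda_i+1/2}+\kappa^2+2$, where $\kappa=O(\sqrt{\log(2/\delta)})$.

Part (b) needs no randomization and keeps the Gaussian constant, with $d$ appearing only in a term that does not grow with the count. At 95% confidence, its half-width is $2.75\sqrt{N_i+1}+O(\log(2d))$.

### 3.4 Overall Algorithm

By (1), eliminating the first $K$ columns of
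$$\begin{pmatrix}\mathbf C_P&q^*\\ e(\tau)^\top&\varepsilon\end{pmatrix}\tag{5}$$
leaves $\varepsilon-L(\tau)$ in the bottom right corner. We therefore need to cover one output, rather than all $K$ weights. Poisson sample sizes make the counts independent.

**Algorithm 1.** The parameters are $\varepsilon,\delta$ and rates $\mu,\mu'>0$, for instance $\mu=(m-m^{2/3})/2$ and $\mu'=n-n^{2/3}$.

1. Draw independent $M_1,M_2\sim\mathrm{Poisson}(\mu)$ and $M_3\sim\mathrm{Poisson}(\mu')$. If $M_1+M_2>m$ or $M_3>n$, return $\hat\tau=-\infty$, which predicts all labels.
2. Use the first $M_1$ source examples for $\mathbf C_P$, the next $M_2$ for $e(\tau)$, and the first $M_3$ target examples for $q^*$.
3. Attach an independent $\mathrm{Exp}(1)$ variable to each example. Attach an independent $\mathrm{Gamma}(\frac12,1)$ variable to each of the $K^2+2K$ unknown positions in (5).
4. For each position, let $\Gamma$ be its own variable plus those of the examples counted in it. Its interval is $J(\Gamma)/\mu$, or $J(\Gamma)/\mu'$ for an entry of $q^*$.
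5. Accept $\tau$ if interval elimination of the first $K$ columns of (5) does not abort and leaves a corner interval inside $(0,\infty)$.
6. Return $\hat\tau=\inf\{\tau\in\mathbb R:\tau\text{ is not accepted}\}$.

Only the last row depends on $\tau$, and it changes only at observed scores. After sorting the scores, the algorithm uses $O(n+K^3+mK^2)$ arithmetic operations. Appendix E proves its guarantee.

**Theorem 3.6 (PAC Prediction Sets Without a Union Bound).** *Under Assumption 2.1, for all $K,m,n$, Algorithm 1 satisfies*
$$\mathbb P\Big[\,Q\big[Y\in C_{\hat\tau}(X)\big]\ge1-\varepsilon\,\Big]\ge1-\delta.$$
*Moreover, let $W_k$ be the interval for $w_k^*$ obtained by back substitution in the first $K$ rows, with $W_k=\mathbb R$ if the algorithm stops at step 1 or elimination aborts. Then $\mathbb P[w_k^*\in W_k]\ge1-\delta$ for each $k$.*

## 4 Comparisons

Our comparisons are analytic, and their proofs are in Appendix F.

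### 4.1 Comparison with the Best Possible Neighborhood

Both summands in Theorem 3.4(a) are necessary.

**Proposition 4.1 (Optimality up to a Constant).** *There is an absolute constant $c>0$ such that the following holds for every $\delta\in(0,1)$ and all $d\ge d_0(\delta)$. Let $\mathcal K\subset\mathbb R^d$ be compact, convex, and invariant under coordinate permutations and sign changes. Suppose that, for $\hat\theta\sim N(\theta,I_d)$, the set $\hat\theta+\mathcal K$ covers each multi-affine $F$ at $\theta$ with probability at least $1-\delta$. Then*
$$\mathcal K\supseteq c\,(B_\infty+z_\delta B_2).$$

In particular, a Euclidean ball needs radius of order $\sqrt d$.

### 4.2 Comparison with Simultaneous Intervals

**Gaussian inputs.** The table gives half-widths, in standard errors, for 95% confidence and $d=K^2+K$.

| $K$ | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Union bound | 2.87 | 3.51 | 4.57 | 5.45 |
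| Theorem 3.4(b) | 2.75 | 2.75 | 2.75 | 2.75 |

**Counts.** Solving the interval system exactly does not recover the loss from the union bound.

**Proposition 4.2 (A Logarithmic Separation).** *Let $K\ge3$, let the labels be uniform under both $P$ and $Q$, and let $g$ be always correct. Thus $w^*=(1,\dots,1)$.*

*(a) Suppose $m\le K^2\log K$, and use Clopper–Pearson intervals with failure probability at most $\delta/(K^2+K)$ each. For every $n$, with probability at least $1-\delta$, the resulting box contains a system whose solution is $(0,1,\dots,1)$.*

*(b) There is an absolute constant $A$ such that, if $\mu,\mu'\ge A\kappa^2K^2$, then with probability at least $1-e^{-K}$, either Algorithm 1 stops at step 1 or $W_k\subseteq[\frac12,\frac32]$ for all $k$.*

On this instance, the regions of Si et al. (2023) and Li et al. (2026), at the levels they use, need $m>K^2\log K$ to exclude a zero weight with high probability. Our intervals need $m,n=O(K^2\log(2/\delta))$.

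**Discussion.** The guarantees have four limitations.

- Coverage holds for each fixed output. Covering $k$ outputs together requires replacing $\delta$ by $\delta/k$.
- The box must not be clipped to the parameter space. For $\lambda=0$ and $F(\lambda)=\sum_i\lambda_i$, the intervals (4) clipped at zero fail with probability tending to one as $d$ grows.
- The constants in (4) are larger than the Gaussian ones. For large counts and $\delta=0.05$, the half-width is about 4.77 standard errors, which beats the union bound from roughly 170 classes onward. Theorem 3.5(b) beats it for every $K\ge3$, but only once the counts are large enough.
- We compare methods that propagate elementwise intervals. We do not claim that Algorithm 1 is optimal among all PAC procedures.

## 5 Conclusion

Confidence intervals can be propagated through a multi-affine function with a correction that does not depend on the number of inputs. This applies to Gaussian elimination, and it yields finite-sample PAC prediction sets under label shift. We leave open whether Gaussian intervals need any correction at high confidence levels, and whether unmodified Clopper–Pearson intervals at a level independent of $d$ can replace (4).

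## A Additional Related Work

**Waist inequalities.** Gromov (2003) shows that every continuous function on Gaussian space has some level set with large neighborhoods. Coverage requires this of the particular level set through the mean. Klartag (2018) obtains that conclusion for holomorphic functions by moving a point along the level set as the noise is revealed. That idea motivated our growing boxes.

**Mean curvature flow.** Lemma 3.2 says that the sets $\mathcal Z_t$ expand at least as fast as mean curvature flow would move them. The link between this flow and the heat equation for the distance function appears in Evans et al. (1992). Its interpretation through tangential Brownian motion appears in Soner and Touzi (2003). We prove Lemma 3.3 by doubling variables, as in the theory of viscosity solutions (Crandall et al., 1992), and give the argument in full. The new ingredient is the curvature bound obtained from the corner inequality (6) below.

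## B Proof of Lemma 3.2

A multi-affine function attains its maximum over a box at a corner. Since $F$ is nonconstant and the box has nonempty interior, some corner is not a maximizer. The edge graph of the box is connected, so we can choose a maximizing corner adjacent to a non-maximizing one.

Let $(c_i,\sigma_i)$ describe this corner, as in Definition 3.1. Let $F_i$ and $F_{ij}$ be the partial derivatives of $F$ there, and put $\omega_i=u(t,y_i)-l(t,y_i)$.

Switching coordinate $i$ to its other endpoint changes $F$ by $-\sigma_i\omega_iF_i\le0$. Hence $F_i=\sigma_i|F_i|$, and some $F_i$ is nonzero by our choice of corner. Switching two coordinates $i\ne j$ changes $F$ by
$$-\omega_i|F_i|-\omega_j|F_j|+\sigma_i\sigma_j\omega_i\omega_jF_{ij}\le0.$$
Therefore
$$\sigma_i\sigma_jF_{ij}\le\frac{|F_i|}{\omega_j}+\frac{|F_j|}{\omega_i}.\tag{6}$$

Since $F_{ii}=0$, the chain rule gives
$$\dot H=\sum_i|F_i|\sigma_i\dot c_i,\qquad H_i=F_ic_i',\qquad H_{ii}=|F_i|\sigma_ic_i'',\qquad H_{ij}=F_{ij}c_i'c_j'\quad(i\ne j).$$
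Claim 1 follows from (3) with $p=0$.

For claim 2, let $\gamma=|\nabla H|$ and $\nu_i=F_ic_i'/\gamma$. The overall sign of $\nu$ does not matter. For $i\ne j$, inequality (6) gives
$$\nu_i\nu_jH_{ij}=\sigma_i\sigma_jF_{ij}\,\frac{|F_i||F_j|(c_i')^2(c_j')^2}{\gamma^2}\le\nu_i^2\,\frac{|F_j|(c_j')^2}{\omega_j}+\nu_j^2\,\frac{|F_i|(c_i')^2}{\omega_i}.$$
Summing over ordered pairs and using $|\nu|=1$,
$$\sum_{i\ne j}\nu_i\nu_jH_{ij}\le2\sum_i(1-\nu_i^2)\frac{|F_i|(c_i')^2}{\omega_i}.$$
Now apply (3) with $p=|\nu_i|$ in coordinate $i$:
$$
\begin{aligned}
\dot H+\tfrac12(\Delta H-H_{\nu\nu})&\ge\sum_i|F_i|\left[\sigma_i\dot c_i+(1-\nu_i^2)\left(\frac{\sigma_ic_i''}2-\frac{(c_i')^2}{\omega_i}\right)\right]\\
&\ge\dot\psi\sum_i|\nu_i|\,|F_ic_i'|=\dot\psi\gamma.\qquad∎
\end{aligned}
$$

## C Proof of Lemma 3.3

The set $\{(t,y):y\in\mathcal Z_t\}$ is closed. The sets $\mathcal Z_t$ increase with $t$ and contain $y_0$.

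**Step 1: test functions.** Let $O=\{x:\psi(1)+\operatorname{dist}(x,\mathcal Z_1)>r+\alpha\}$, which is open. It suffices to show $\mathbb E\chi(y_0+\xi)\le\pi(r,\beta)$ for every continuous $\chi:\mathbb R^d\to[0,1]$ with compact support in $O$. Put
$$U(t,x)=\mathbb E\,\chi(x+\sqrt{1-t}\,\xi).$$
This function is continuous and tends to zero as $|x|\to\infty$, uniformly in $t$. For $t<1$ it is smooth, with $\dot U+\frac12\Delta U=0$.

For $t<1$ and $R\in\mathbb R$, define
$$V_0(t,R)=\bar\Phi\left(\frac{r+\alpha-R}{\sqrt{1-t}}\right)+e^{-2\beta(r-\beta)}\,\bar\Phi\left(\frac{r-2\beta-\alpha+R}{\sqrt{1-t}}\right),$$
and set $V_0(1,R)=\mathbf 1\{R>r+\alpha\}$. Then $V_0$ is nonnegative and lower semicontinuous, and $V_0(0,\alpha)=\pi(r,\beta)$. For $t<1$ it solves $\dot V_0+\frac12\partial_R^2V_0=0$.

Comparing the two Gaussian densities in $\partial_RV_0$ shows that $\partial_RV_0\le0$ exactly when
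$$4(r-\beta)(R-\alpha-\beta)\le-4\beta(r-\beta)(1-t),$$
that is, when $R\le\alpha+\beta t$. For $\eta>0$, let
$$V(t,R)=V_0(t,R)+\eta\big[(R-\psi(1)-1)^2+2(1-t)\big].$$
For $t<1$ we then have
$$\dot U-\dot V+\tfrac12(\Delta U-V_{RR})=\eta>0,\qquad V_R(t,\psi(t))<0.\tag{7}$$

**Step 2: the comparison claim.** Fix $t_0\in(0,1)$. We claim that $U(t,x)\le V(t,R)$ on the closed set
$$\mathcal D=\{(t,x,y,R):\ t_0\le t\le1,\ \ y\in\mathcal Z_t,\ \ R\ge\psi(t)+|x-y|\}.$$
The lemma follows by evaluating at $(t_0,y_0,y_0,\alpha+\beta t_0)$ and letting $\eta,t_0\to0$.

Suppose the claim fails. Where $U-V$ is at least a given positive constant, $x$ is bounded by the decay of $U$, and $R$ is bounded by the quadratic term in $V$. Hence $y$ is bounded too. By upper semicontinuity, $U-V$ has a positive maximum on $\mathcal D$, attained at some $(t,x,y,R)$.

We have $t<1$. Indeed, at $t=1$ positivity would force $x\in O$, so that $R>r+\alpha$ and $V\ge1\ge U$.

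**Step 3: the constraint is active.** Suppose $R>\psi(t)+|x-y|$. We may then vary $x$ and $R$ freely and increase $t$ slightly, all within $\mathcal D$. This gives $\Delta U\le0$, $V_{RR}\ge0$ and $\dot U-\dot V\le0$, contradicting (7).

So $R=\psi(t)+|x-y|$ at every maximizer. Since $U-V$ does not depend on $y$, it follows that $y$ is a nearest point of $\mathcal Z_t$ to $x$.

Increasing $R$ is allowed, so $V_R\ge0$. By (7), this implies $x\ne y$. Let $\nu=(x-y)/|x-y|$. The points $(t,x+h\nu,y,R+h)$ lie in $\mathcal D$ for small $|h|$, and therefore
$$U_{\nu\nu}-V_{RR}\le0.\tag{8}$$

**Step 4: geometry at $y$.** The open ball $\mathcal B$ with center $x$ and radius $|x-y|$ is disjoint from $\mathcal Z_t$. By connectedness, $F$ has a single strict sign on all the boxes $B(t,\tilde y)$ with $\tilde y\in\mathcal B$. Replacing $F$ by $-F$ if necessary, assume it is negative.

By continuity, and since $y\in\mathcal Z_t$, we have $\max_{B(t,y)}F=0$. The function $F$ is nonconstant, so $\min_{B(t,y)}F<0$. Let $H$ be given by Lemma 3.2. The intermediate value theorem shows that, for $(\tilde t,\tilde y)$ near $(t,y)$,
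$$H(\tilde t,\tilde y)\ge0\quad\Longrightarrow\quad\tilde y\in\mathcal Z_{\tilde t}.\tag{9}$$

Since $H(t,\cdot)<0$ on $\mathcal B$ and $H(t,y)=0$, we have $\nabla H=-\gamma\nu$ for some $\gamma\ge0$. We claim that
$$S:=\dot H+\tfrac12(\Delta H-H_{\nu\nu})-\dot\psi\gamma\ge0.$$
For $\gamma>0$, this is claim 2 of Lemma 3.2. Suppose $\gamma=0$. Every $v$ with $v\cdot\nu>0$ points from $y$ into $\mathcal B$, so $H_{vv}\le0$. By symmetry and continuity, $H_{vv}\le0$ for all $v$. Then $S\ge0$ follows from claim 1 of Lemma 3.2.

Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $\nu^\perp$, and let $v_d=0$. There are $a_j\ge0$ and $b_j\in\mathbb R$ such that
$$\sum_ja_j=1,\qquad\sum_jb_j=\dot\psi,\qquad a_j\dot H+\tfrac12H_{v_jv_j}-b_j\gamma=\frac Sd\quad(1\le j\le d).\tag{10}$$
If $\gamma>0$, set $a_j=1/d$ and solve the last equation for $b_j$. If $\gamma=0$, set $b_j=\dot\psi/d$ and solve for $a_j$, which is nonnegative because $\dot H>0$ and $H_{v_jv_j}\le0$. In both cases, summing over $j$ verifies the remaining constraint.

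**Step 5: tangential moves.** Fix $j$ and a number $a>a_j$. For small $h\ne0$, put
$$\tilde t=t+ah^2,\qquad\tilde x=x+hv_j,\qquad\tilde y=y+hv_j+b_jh^2\nu,$$
$$\tilde R=\psi(\tilde t)+|\tilde x-\tilde y|=R+(a\dot\psi-b_j)h^2+o(h^2).$$
By (10),
$$H(\tilde t,\tilde y)=\big(S/d+(a-a_j)\dot H\big)h^2+o(h^2)>0.$$
Hence $(\tilde t,\tilde x,\tilde y,\tilde R)\in\mathcal D$ by (9), and $U-V$ there is at most its maximum. Average this inequality over $\pm h$, divide by $h^2$, and let $h\to0$ and then $a\downarrow a_j$. We obtain
$$a_j(\dot U-\dot V)+\tfrac12U_{v_jv_j}-(a_j\dot\psi-b_j)V_R\le0.$$
When we sum over $j$, the terms with $V_R$ cancel by (10), leaving
$$\dot U-\dot V+\tfrac12(\Delta U-U_{\nu\nu})\le0.$$
Adding half of (8) contradicts (7). ∎

## D Proof of Theorem 3.5

**Part (a).** A noncentral $\chi^2_1$ variable with noncentrality $2\lambda_i$ is a $\mathrm{Poisson}(\lambda_i)$ mixture of $\chi^2_{2N+1}$ variables. We may therefore realize
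$$2\Gamma_i=X_i^2,\qquad X=y_0+\xi,\qquad(y_0)_i=\sqrt{2\lambda_i}.\tag{11}$$

Consider the endpoints $c=y^2-t+\sigma s$, where $s=\sqrt{8t(y^2+t)}$. We check that they form a flow with $\psi=0$. Differentiating $s^2$ gives
$$s\dot s=4y^2+8t,\qquad(s')^2=\frac{8ty^2}{y^2+t}\le8t,\qquad ss''=8t-(s')^2.$$
Since $(4y^2+8t)^2\ge8s^2$, we have $\dot s\ge\sqrt8$. Thus $\sigma\dot c=\dot s-\sigma>0$.

The second inequality in (3) is affine in $p^2$ and holds at $p=1$, so it remains to check $p=0$. After multiplication by $u-l=2s$, that case follows from
$$2s\big(\dot s+\tfrac12s''\big)=8y^2+24t-(s')^2\ge8y^2+2(s')^2\ge(2y+\sigma s')^2.$$

We have $B(0,y_0)=\{2\lambda\}$. Apply Lemma 3.3 to $v\mapsto F(v/2)-F(\lambda)$, with $\alpha=\beta=0$ and $r=z_\delta$. With probability at least $1-\delta$, there are $y$ with $|y-X|\le z_\delta$ and $v\in B(1,y)$ such that $F(v/2)=F(\lambda)$.

At $t=1$ the endpoints satisfy
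$$u(1,y_i)=y_i^2-1+\sqrt{8(y_i^2+1)}\le(|y_i|+\sqrt2)^2,$$
$$l(1,y_i)=\Big(\sqrt{y_i^2+1}-\sqrt2\Big)^2-4\ge(|y_i|-\sqrt2)_+^2-4.$$
Since $\big||y_i|-\sqrt{2\Gamma_i}\big|\le z_\delta$, we conclude that $v_i/2\in J(\Gamma_i)$ for all $i$.

**Part (b).** A coordinate with $\lambda_i=0$ has $N_i=0$, so its interval contains the truth and we can fix it there. For a scalar $\lambda>0$, let
$$G(k)=\operatorname{sign}(k-\lambda)\sqrt{2\big(k\log(k/\lambda)-k+\lambda\big)}.$$
We use the following inequality of Short (2013), the Poisson form of the bounds of Zubkov and Serov (2013). For integers $k\ge0$,
$$\Phi(G(k))\le\mathbb P[\mathrm{Poisson}(\lambda)\le k]\le\Phi(G(k+1)).$$
In the identity $G(k)^2=2\int_\lambda^k\frac{k-x}{x}\,dx$, compare the integrand with $(k-x)/\lambda$ and with $2(\sqrt k-\sqrt x)/\sqrt x$. This gives, on either side of $\lambda$,
$$2(\sqrt k-\sqrt\lambda)\le G(k)\le(k-\lambda)/\sqrt\lambda.$$

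Generate $N_i$ as the $\Phi(\xi_i)$-quantile of its distribution. Then $\xi_i\le G(N_i+1)$, and $\xi_i\ge G(N_i-1)$ whenever $N_i\ge1$. The Gaussian variable $T_i=\lambda_i+\sqrt{\lambda_i}\,\xi_i$ therefore satisfies
$$N_i-1-\xi_i^2/4\le T_i\le N_i+1.$$
For $N_i=0$, the lower bound holds because $T_i+\xi_i^2/4$ is a square.

If $\max_i|\xi_i|\le b$, the upper bound also gives $\sqrt{\lambda_i}\le\sqrt{N_i+1}+b$. The stated box then contains the box with sides $T_i\pm z\sqrt{\lambda_i}$. By Theorem 3.4(b), the latter fails to cover $F$ with probability at most $\pi(r,\beta)$. Finally, $\mathbb P[\max_i|\xi_i|>b]\le2d\,\bar\Phi(b)$. ∎

## E Proof of Theorem 3.6

Extend both samples to infinite i.i.d. sequences, and consider the algorithm without the stopping rule in step 1. Algorithm 1 either agrees with this version or returns a trivially correct answer. It therefore suffices to analyze the extended version.

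The function $L$ is nondecreasing and left-continuous, with limits $0$ and $1$. So $\tau^*=\max\{\tau:L(\tau)\le\varepsilon\}$ exists. Put $e_j^+=P[Y=j,\ f(X,Y)\le\tau^*]$ and
$$a=(e^+)^\top\mathbf C_P^{-1}q^*=Q[f(X,Y)\le\tau^*]\ge\varepsilon.$$
Let $I^+$ be the box that step 4 would produce for $(\mathbf C_P,q^*,e^+)$. By Poisson splitting, its counts are independent Poisson variables with means $\mu\mathbf C_P$, $\mu'q^*$ and $\mu e^+$. Given the counts, its $\Gamma$ variables have the law required in Theorem 3.5(a). After rescaling coordinates, that theorem shows that the determinant (2) has a zero in $I^+$ with probability at least $1-\delta$.

Now suppose $L(\hat\tau)>\varepsilon$. Then $\hat\tau>\tau^*$, so every $\tau$ slightly above $\tau^*$ is accepted. For $\tau$ close enough to $\tau^*$, the algorithm's box is $I^+$. By the inclusion property, every $(\mathbf C,q,e)\in I^+$ has $\det\mathbf C\ne0$ and $e^\top\mathbf C^{-1}q<\varepsilon\le a$. Hence (2) has no zero in $I^+$, an event of probability at most $\delta$.

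For the second claim, fix $e$ to be the $k$th unit vector and $a=w_k^*$ in (2), and apply Theorem 3.5(a) to $(\mathbf C_P,q^*)$. With probability at least $1-\delta$, the box contains a zero of (2). If elimination does not abort, that zero is an invertible system whose $k$th unknown equals $w_k^*$. The inclusion property gives $w_k^*\in W_k$. ∎

## F Proofs for Section 4

**Proof of Proposition 4.1.** By translation, take $\theta=0$. Let $F(y)=v\cdot y$ with $|v|=1$. Coverage has probability $1-2\bar\Phi(\max_{y\in\mathcal K}v\cdot y)$. The support function of $\mathcal K$ is thus at least $z_\delta$ in every direction, so $\mathcal K\supseteq z_\delta B_2$.

Next let $F(y)=\prod_i(1+y_i/2)$. For $x\ge0$ we have $\log|1-x|\le-x+x^2$. By symmetry of $\xi_1$,
$$\mathbb E\log|1+\xi_1/2|=\tfrac12\mathbb E\log|1-\xi_1^2/4|\le\tfrac12\left(-\tfrac14+\tfrac3{16}\right)=-\tfrac1{32}.$$
By monotone convergence, there is an absolute $c_0\in(0,1)$ with $\mathbb E\log(|1+\xi_1/2|+c_0)<-1/50$. The law of large numbers then shows that, with probability tending to one, every $v\in\mathbb R^d$ satisfies
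$$\log|F(\xi+v)|\le\sum_i\log\big(|1+\xi_i/2|+c_0\big)+\frac{\|v\|_1}{2c_0}\le-\frac d{50}+\frac{\|v\|_1}{2c_0}.$$

Coverage requires $F(\xi+v)=1$ for some $v\in\mathcal K$. So for large $d$, the set $\mathcal K$ contains a vector with $\|v\|_1\ge c_0d/25$. Making its entries nonnegative and averaging over permutations, and then using sign symmetry and convexity, gives $\mathcal K\supseteq(c_0/25)B_\infty$. Averaging the two inclusions proves the claim with $c=c_0/50$. ∎

**Proof of Proposition 4.2.** Here $\mathbf C_P=I/K$ and $q^*=\mathbf 1/K$.

(a) Every off-diagonal count is zero. Its Clopper–Pearson interval has lower endpoint $0$ and upper endpoint at least
$$1-K^{-2/m}\ge1-e^{-2/K^2}\ge\frac2{K^2+2}\ge\frac1{K(K-1)}.$$
With probability at least $1-\delta$, the box contains the true system. It then also contains the system obtained by setting the off-diagonal entries of the first row to $1/(K(K-1))$. The solution of that system is $(0,1,\dots,1)$.

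(b) Use the extended samples of Appendix E and the representation (11). For an entry with Poisson mean $\lambda$ and Gaussian variable $\xi$, put $\zeta=\kappa+|\xi|/\sqrt2\ge1$. Every point of $J(\Gamma)$ is within $2\zeta\sqrt\lambda+2\zeta^2$ of $\lambda$.

The Chernoff bound gives $\mathbb P[\chi_k^2>6k]\le e^{-1.6k}$. So with probability at least $1-e^{-K}$, each of the $K$ rows of $(\mathbf C_P\mid q^*)$ has $\sum\xi^2\le6(K+1)$, and hence $\sum\zeta^2\le11K\kappa^2$.

Multiply the system by $K$. In row $i$, let $\rho_i$ be the sum of the maximal deviations of the matrix intervals from the entries of $I$. Let $\beta_i$ be the maximal deviation of the right-hand interval from $1$. Only two entries per row have nonzero mean, so
$$\beta_i+\rho_i\le4\sqrt{11/A}+22/A.$$
For a large enough absolute constant $A$, we therefore have $\beta_i+4\rho_i\le0.4$ for every $i$.

Elimination preserves this inequality. While it holds, every pivot is at least $0.9$. Eliminating an entry of maximal absolute value $a$ from row $i$ removes $a$ from $\rho_i$. It adds at most $a/9$ to $\rho_i$ and at most $14a/9$ to $\beta_i$, so $\beta_i+4\rho_i$ does not increase.

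In back substitution, suppose $W_j\subseteq[\frac12,\frac32]$ for all $j>i$. Then every point of $W_i$ is within $(\beta_i+1.5\rho_i)/0.9\le4/9$ of $1$. Downward induction on $i$ completes the proof. ∎
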